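# Spectrally Sparse Signal Recovery via Hankel Matrix Completion: The Sharp Trade-off between Prior Accuracy and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many random samples are needed to recover a sum of $r$ sinusoids of length $n$ by Hankel matrix completion with prior information. The guarantee of Zhang, Liu and Cui requires at least order $r\log^3 n$ samples, even for a perfect prior. For bounded incoherence and a prior with spectral error $\varepsilon$, we prove that $O(r\log r+\varepsilon^2r\log n)$ samples suffice. If $\varepsilon\sqrt r$ is below a constant, then $O(r\log r)$ samples suffice, whatever the length of the signal, and the prior may depend on the samples. Matching lower bounds show that both terms, and the scale $r^{-1/2}$ at which $\log n$ disappears, are optimal for this convex program. We also treat noisy observations and multi-dimensional signals.

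## I. Introduction

Signals in radar, medical imaging and channel estimation are often modeled by a few complex sinusoids,
$$x_k=\sum_{l=1}^r a_le^{2\pi\mathrm ikf_l},\qquad k=0,\dots,n-1,$$
with unknown frequencies $f_l\in[0,1)$. We wish to recover $x\in\mathbb C^n$ from its entries on a multi-set $\Omega=\{k_1,\dots,k_m\}$ of independent, uniformly distributed indices.

Let $n_1+n_2=n+1$. The Hankel matrix $\mathcal Hx=(x_{i+j})_{0\le i<n_1,\,0\le j<n_2}$ has rank at most $r$, which suggests minimizing the nuclear norm [2], [3]. When a reference signal $\phi$ resembling $x$ is available, Zhang, Liu and Cui [1] also reward correlation with a matrix $G$ built from $\phi$:
$$\min_z\ \Phi(z):=\|\mathcal Hz\|_*-\operatorname{Re}\langle G,\mathcal Hz\rangle\quad\text{s.t.}\quad z_k=x_k\ \ (k\in\Omega).\tag{1}$$
Their main theorem lowers the sample size from order $r\log^4n$ to, at best, order $r\log^3n$.

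In this paper we find the actual dependence on the quality of the prior. Let $\varepsilon$ be the spectral distance from $G$ to the sign matrix of $\mathcal Hx$. For square lifting, bounded incoherence and fixed success probability, the worst-case sample size of (1) has order
$$\begin{cases}r\log r,&\varepsilon\le c/\sqrt r,\\ r\log r+\varepsilon^2r\log n,&\varepsilon\ge C/\sqrt r.\end{cases}$$
Remark 3 gives the precise statement. In particular, an accurate prior removes the signal length from the sample size.

### A. Related Literature

Without a prior, Chen and Chi [2] and Ye et al. [3] proved recovery from $O(r\log^4n)$ samples. Li, Lu and You [4] recently obtained this order for more general pencils. Atomic norm minimization has a guarantee of order $r\log r\log n$ for separated frequencies and random phases [5]. The recent bounds of Wu et al. [6] concern Gaussian measurements. For unstructured matrices, Hariri [7] and Yan et al. [8] reached the optimal single logarithm of the dimension.

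Prior information has been used in atomic norm minimization [9] and in matrix completion [10], [11], where it saves a logarithmic factor. For Gaussian measurements, a good prior reduces the coefficient of the logarithm [12], [13], an effect similar to our term $\varepsilon^2r\log n$. The closest work is [1], which also reaches $O(r\log n)$ for a different, wrap-around lifting. We know of no earlier guarantee for (1) that is independent of $n$, and of no lower bound in terms of the error of the prior.

Our proofs use several known ideas. The golfing scheme and the rejection of unsuccessful batches are due to Gross [14]. Unequal batches and dimension-free vector inequalities appear in [15], and weighted norms for Hankel golfing appear in [2]. Dyadic decompositions are classical for Hankel operators [16], and self-normalized matrix inequalities can be found in [17]. The lower bounds use the coupon-collector obstruction of [18], [19] and classical Riesz products.

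### B. Paper Organization

Section II fixes the notation. Section III states the upper and lower bounds, Section IV treats multi-dimensional signals, and Section V concludes. The main proofs are in the appendices.

## II. Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\langle X,Y\rangle=\operatorname{tr}(Y^HX)$, use $\|\cdot\|$ for the spectral norm, and set
$$s=\min\{n_1,n_2\},\qquad c_s=n/s,\qquad \|h\|_\Omega^2=\sum_{j=1}^m|h_{k_j}|^2 .$$
The $k$-th skew-diagonal has $w_k=\min\{k+1,s,n-k\}$ entries, and $(\mathcal H^*F)_k$ is the sum of the entries of $F$ on it. The matrices $A_k=\mathcal He_k/\sqrt{w_k}$ form an orthonormal basis of the Hankel matrices. Put $\mathcal A_kZ=\langle Z,A_k\rangle A_k$, $\mathcal A=\sum_k\mathcal A_k$ and $\mathcal A^\perp=\mathcal I-\mathcal A$.

Let $\mathcal Hx=U\Sigma V^H$ be a compact SVD of rank $r\ge1$, with sign matrix $E=UV^H$. The tangent space $T$ is defined by
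$$\mathcal P_{T^\perp}Z=(I-UU^H)Z(I-VV^H).$$
The standard incoherence condition is
$$\max_i\|U^He_i\|_2^2\le\frac{\mu r}{n_1},\qquad\max_j\|V^He_j\|_2^2\le\frac{\mu r}{n_2}.\tag{2}$$
It forces $\mu\ge1$. We abbreviate $K=\mu c_sr$.

We need one more norm. For $1\le t<s$, the *boxes of size $t$* are the upper-left and lower-right $t\times t$ corners of the matrix. The whole matrix is the only box of size $s$. If $F_Q$ is the restriction of $F$ to a box $Q$ of size $t_Q$, define
$$\|F\|_\square^2=\max_Q\frac n{t_Q}\|F_Q\|_F^2 .$$

**Lemma 1.** Under (2), every matrix $N$ satisfies $\|\mathcal P_TN\|_\square\le2\sqrt K\|N\|$.

*Proof.* Write $\mathcal P_TN=UU^HN+(I-UU^H)NVV^H$. A box of size $t$ uses at most a fraction $t/s$ of the rows and of the columns. By (2), the restriction of either summand to it has Frobenius norm at most $\sqrt{\mu rt/s}\,\|N\|=\sqrt{Kt/n}\,\|N\|$. ∎

## III. Theoretical Guarantees

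We first give the recovery guarantee, then show that it is sharp, and finally allow noise. The prior enters through
$$F_0=\mathcal P_T(E-G),\qquad\gamma=1-\|\mathcal P_{T^\perp}G\|,\qquad\Delta=\|F_0\|_\square/\gamma .$$

**Theorem 1.** Let $\mathcal Hx$ have rank $r$ and satisfy (2), and let $0<\delta\le1/2$.

(a) Fix $G$ with $\gamma>0$. If
$$m\ge C\left[K\log\frac K\delta+\Delta^2\log\frac n\delta\right],\tag{3}$$
then $x$ is the unique minimizer of (1) with probability at least $1-\delta$. Moreover, $\Delta^2\le4K\|F_0\|^2/\gamma^2$.

(b) If $m\ge CK\log(K/\delta)$, then with probability at least $1-\delta$, $x$ is the unique minimizer of (1) simultaneously for all $G$ such that
$$\gamma>0\quad\text{and}\quad\|F_0\|_F\le\frac{\gamma}{24\sqrt{c_s}} .$$

**Remark 1 (Comparison with [1, Theorem 1]).** The program in [1] is (1) with $G=2\lambda\mathcal G(\phi)$. Its hypothesis $\|\mathcal P_{T^\perp}(\lambda\mathcal G(\phi))\|<1/2$ is exactly $\gamma>0$. The residual in [1] is formed with $G/2$. We use $G$, as the subgradient of (1) requires, and our $\Delta$ is also defined differently.

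The bound in [1] is never below order $K\log^3n$. Suppose that $K\le n$, $\|G\|=O(1)$ and $\gamma$ is bounded below. Then (3) is $O(K\log n)$ even for $\delta=n^{-3}$, and this includes $G=0$. For fixed $\delta$, it decreases to $O(K\log 2K)$ as the prior improves.

**Remark 2 (The choice of $G$).** Algorithm 1 of [1] uses the sign matrix of the best rank-$r$ approximation of $\mathcal H\phi$. For this choice, Theorem 1 can be stated in terms of the reference signal.

**Corollary 1.** In the setting of Theorem 1, let $G$ be as in Remark 2, and suppose that
$$\theta:=\frac{\|\mathcal H(\phi-x)\|}{\sigma_r(\mathcal Hx)}\le\frac15 .$$
Then $m\ge CK[\log(K/\delta)+\theta^2\log(n/\delta)]$ samples suffice for a fixed $\phi$. Also, $m\ge CK\log(K/\delta)$ samples suffice simultaneously for all $\phi$ with $\theta\le1/(170\sqrt{c_sr})$.

*Proof.* Consider the Hermitian dilations of $\mathcal Hx$ and $\mathcal H\phi$. The projectors onto their top $r$ eigenvectors have off-diagonal blocks $E/2$ and $G/2$. By Weyl's inequality and the Davis–Kahan $\sin\Theta$ theorem, the projectors differ in norm by at most $\theta/(1-\theta)$. Hence $\|G-E\|\le5\theta/2$. This gives $\gamma\ge1/2$, $\Delta\le10\sqrt K\theta$ and $\|F_0\|_F\le\frac52\sqrt{2r}\,\theta$. Now apply Theorem 1. ∎

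The next theorem gives the converse.

**Theorem 2.** Let $n_1=n_2=s$, let $r\ge2$ divide $s$, and put $x_k=e^{\pi\mathrm ik(k+r)/r}$. This signal is a sum of $r$ sinusoids, with $\mu=1$ and $c_s<2$. Let $G=\kappa E$, where $\kappa\in\mathbb C$ and $\varepsilon:=|1-\kappa|\in(0,2]$. Thus $\gamma=1$, $\|F_0\|=\varepsilon$ and $\|F_0\|_F=\varepsilon\sqrt r$.

If $x$ minimizes (1) with probability at least $1-\delta$, where $0<\delta\le1/2$, then
$$m\ge\frac r6\log\frac r\delta .$$
If in addition $\varepsilon\sqrt r\ge8$, then
$$m\ge c\left[r\log\frac r\delta+\varepsilon^2r\log\frac n\delta\right].$$

**Remark 3 (Sharpness).** Keep the dimensions of Theorem 2, and fix $\mu\ge1$ and $0<\varepsilon\le2$. Let $m^\star$ be the least sample size that gives unique recovery with probability $1-\delta$ for each rank-$r$ signal obeying (2) and each $G$ with $\gamma\ge1/2$ and $\|G-E\|\le\varepsilon$. In this class $\|F_0\|_F\le\sqrt{2r}\,\varepsilon$ and $\Delta\le4\sqrt K\varepsilon$. Up to constants depending only on $\mu$, Theorems 1 and 2 give
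$$m^\star\asymp\begin{cases}r\log(r/\delta),&\varepsilon\sqrt r\le1/96,\\ r\log(r/\delta)+\varepsilon^2r\log n,&\varepsilon\sqrt r\ge8.\end{cases}$$
The hard priors are natural ones: a reference $\phi=e^{\mathrm i\psi}x$ with a global phase error gives $\kappa=e^{\mathrm i\psi}$. The formula also shows that $r\log n$ samples remain necessary if $\delta$ must be polynomially small in $n$.

The proof of Theorem 1 also yields stability.

**Corollary 2.** Let $\|y-x\|_\Omega\le\eta$, and let $x^\dagger$ minimize $\Phi(z)$ subject to $\|z-y\|_\Omega\le\eta$. Under the hypotheses of Theorem 1(a), with probability at least $1-\delta$,
$$\|\mathcal H(x^\dagger-x)\|_F\le C(1+\Delta)\sqrt{ns/m}\;\eta .$$
Under those of Theorem 1(b), the bound is $16\sqrt{ns/m}\,\eta$.

Both bounds are $O(n\eta)$, whereas the bound in [1, Corollary 1] is at least of order $n^2$ times the noise level.

## IV. Extensions to Multi-Dimensional Models

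Let $x\in\mathbb C^{N_1\times\dots\times N_d}$, and choose $n_{1,a}+n_{2,a}=N_a+1$ for $a=1,\dots,d$. The multi-level Hankel matrix is $\mathcal Hx=(x_{i+j})$, where the multi-indices satisfy $0\le i_a<n_{1,a}$ and $0\le j_a<n_{2,a}$. Set
$$n=\prod_aN_a,\quad n_1=\prod_an_{1,a},\quad n_2=\prod_an_{2,a},\quad s=\prod_as_a,$$
where $s_a=\min\{n_{1,a},n_{2,a}\}$. As before, $c_s=n/s$. This agrees with the definition in [1] when $n_{2,a}\le n_{1,a}$ for all $a$.

A box is now a product of one-dimensional boxes, and its size is the product of their sizes. The definitions of $K,F_0,\gamma,\Delta$ and of the program (1) are unchanged.

**Theorem 3.** Theorem 1(a) holds in dimension $d$, with a constant $C_d$ depending only on $d$. There is also $c_d>0$ such that the term $\Delta^2\log(n/\delta)$ can be omitted when $\Delta\le c_d$.

## V. Conclusion

An accurate prior makes the sample size of Hankel matrix completion independent of the signal length. Once the error of the prior exceeds order $r^{-1/2}$, a term $\varepsilon^2r\log n$ appears, and it is unavoidable for (1). Our lower bounds concern square lifting and bounded incoherence. We have not shown that the dependence on $\mu$, $c_s$ or $d$ is optimal, nor located the transition within $1/96<\varepsilon\sqrt r<8$.

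## Appendix A: Proof of Theorem 1 and Corollary 2

We use three lemmas, proved in Appendices B–D. The first bounds the tangent part of a perturbation. In [1]–[3], the corresponding factor is a power of $n$. Using the nuclear norm on the right-hand side removes it.

**Lemma 2.** If $m\ge CK\log(K/\delta)$, then with probability at least $1-\delta/2$, all $h\in\mathbb C^n$ satisfy
$$\|\mathcal P_T\mathcal Hh\|_F\le\sqrt{2ns/m}\,\|h\|_\Omega+L\|\mathcal P_{T^\perp}\mathcal Hh\|_*\tag{4}$$
with $L=12\sqrt{c_s}$.

**Lemma 3.** Suppose that $\gamma>0$ and that (4) holds for all $h$, with some $L\ge1$. Suppose that a matrix $W$ and a vector $\zeta\in\mathbb C^m$ satisfy
$$\mathcal H^*W=\sum_j\zeta_je_{k_j},\qquad\|F_0-\mathcal P_TW\|_F\le\frac\gamma{2L},\qquad\|\mathcal P_{T^\perp}W\|\le\frac\gamma4.\tag{5}$$
Then $\Phi(x+h)\le\Phi(x)$ implies
$$\|\mathcal Hh\|_F\le8\big(\sqrt{ns/m}+L\|\zeta\|_2/\gamma\big)\|h\|_\Omega .$$
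In particular, $x$ is the unique minimizer of (1).

The third lemma performs one golfing step in either of two norms. The first norm is smaller, while the second requires fewer samples per step.

**Lemma 4.** There are constants $c_0,c_1>0$, $C_1\ge2$ and $C_2\ge2/c_0$ with the following property. For each $b\ge C_1K$, there are an integer $1\le B\le C\log b$ and two deterministic norms such that
$$\|F\|_F\le\|F\|_{(1)}\le\|F\|_\square,\qquad\|F\|_{(1)}\le\|F\|_{(2)}\le\sqrt{2B}\,\|F\|_{(1)}.\tag{6}$$
Put $p_1=B$ and $p_2=1$. Fix $\nu\in\{1,2\}$, $\alpha>0$, a matrix $F$ with $\|F\|_{(\nu)}\le\alpha$, and $0<\rho\le\sqrt{b/C_1}$. Draw
$$\beta\ge C_2\big[b\log(2p_\nu)+\rho^2\log(2n)\big]\tag{7}$$
independent uniform indices $k_j$. With probability at least $1-e^{-c_0\beta/b}$, there are $N$ and $\zeta\in\mathbb C^\beta$ such that
$$\mathcal H^*(F+N)=\sum_j\zeta_je_{k_j},\quad\|\mathcal P_TN\|_{(\nu)}\le\frac\alpha{16},\quad\|N\|\le\frac\alpha\rho,\quad\|\zeta\|_2^2\le\frac{Cs^2\alpha^2}\beta.\tag{8}$$
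If $\rho\le c_1$, the term $\rho^2\log(2n)$ in (7) can be omitted.

**Proof of part (b).** Apply Lemmas 2 and 3 with $W=0$ and $\zeta=0$. The event in Lemma 2 does not depend on $G$.

**Proof of part (a).** The bound on $\Delta$ is Lemma 1 applied to $F_0\in T$. Put $\Gamma=\|F_0\|_\square$. By Lemmas 2 and 3 and a union bound, it suffices to construct, with probability $1-\delta/2$, a pair $(W,\zeta)$ satisfying (5). For Corollary 2, we also ensure
$$\|\zeta\|_2\le Cs\Gamma/\sqrt m.\tag{9}$$

If $\Delta=0$, take $W=0$ and $\zeta=0$. If $\Delta^2>n$, then (3) and Chernoff's bound show that, with probability $1-\delta/2$, each index is drawn at least $m/(2n)$ times. Take $W=F_0$, and divide $(\mathcal H^*F_0)_k$ equally among the draws of $k$. Then $\|\zeta\|_2^2\le2ns\|F_0\|_F^2/m\le2s^2\Gamma^2/m$.

Now let $0<\Delta^2\le n$, and put $b=C_1(K+64\Delta^2)$. Considering $\Delta^2\le K$ and $K<\Delta^2\le n$ separately, we see that (3) implies
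$$m\ge C'\big[b\log(b/\delta)+\Delta^2\log(2n)\big],\tag{10}$$
where $C'$ can be made as large as needed.

*The construction.* Extend the sample to an infinite independent sequence. Let $J_1=\lceil\log_4\sqrt{2B}\rceil$, and let $J$ be the least nonnegative integer with $4^J\ge2L\Delta$. Then $J\le C\log b$. Define
$$(\nu_i,\alpha_i)=\begin{cases}(1,\ 16^{-i}\Gamma),&i<J_1,\\(2,\ 4^{-i}\Gamma),&i\ge J_1,\end{cases}\qquad\rho_i=2^{3-i}\Delta,$$
$$\beta_i=\Big\lceil C_2\big[b\log(2p_{\nu_i})+\rho_i^2\log(2n)\big]+2^{-i-4}m\Big\rceil .$$
At stage $i=0,\dots,J-1$, read fresh batches of $\beta_i$ indices until one satisfies (8) for $(F_i,\nu_i,\alpha_i,\rho_i)$. Call the resulting matrix $N_i$, and put $F_{i+1}=-\mathcal P_TN_i$.

By induction, $\|F_i\|_{(\nu_i)}\le\alpha_i$, so Lemma 4 applies at every stage. At the change of norm, the induction uses $\sqrt{2B}\,16^{-J_1}\le4^{-J_1}$.

Set $W=\sum_{i<J}(F_i+N_i)$. Since $F_i\in T$, telescoping gives
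$$\|F_0-\mathcal P_TW\|_F=\|F_J\|_F\le4^{-J}\Gamma\le\frac\gamma{2L}.$$
Also,
$$\|\mathcal P_{T^\perp}W\|\le\sum_i\frac{\alpha_i}{\rho_i}\le\sum_i2^{-i-3}\gamma\le\frac\gamma4 .$$
Concatenate the coefficients of the accepted batches, and give all other draws coefficient zero. Since $\alpha_i\le4^{-i}\Gamma$ and $\beta_i\ge2^{-i-4}m$, the resulting vector satisfies (9). Thus (5) and (9) hold if at most $m$ indices were read.

*The number of indices read.* Since $\log^2(2B)\le C\log b$, (10) gives
$$\sum_{i<J}\beta_i\le\frac m8+C\big[b\log^2(2B)+bJ+\Delta^2\log(2n)\big]\le\frac m4 .$$
Let $m_i$ be the number read at stage $i$, and put $\vartheta=c_0/(2b)$. Conditionally on the past, a batch at this stage fails with probability at most $e^{-2\vartheta\beta_i}$. Also $e^{\vartheta\beta_i}\ge2$, because $C_2\ge2/c_0$. Hence
$$\mathbb E[e^{\vartheta m_i}\mid\text{past}]\le\sum_{q\ge1}e^{-2\vartheta\beta_i(q-1)}e^{\vartheta\beta_iq}=\frac{e^{\vartheta\beta_i}}{1-e^{-\vartheta\beta_i}}\le e^{2\vartheta\beta_i}.$$
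Markov's inequality and (10) now give $\mathbb P(\sum_im_i>m)\le e^{-\vartheta m/2}\le\delta/2$. ∎

**Proof of Corollary 2.** The signal $x$ is feasible, and every feasible $z$ has $\|z-x\|_\Omega\le2\eta$. By Lemma 3, the feasible points with $\Phi(z)\le\Phi(x)$ form a compact set, so a minimizer exists. The same lemma gives the two bounds, using (9) in case (a) and $\zeta=0$ in case (b). ∎

## Appendix B: Proof of Lemma 2

We use the matrix Bernstein inequality with intrinsic dimension [20, Theorem 7.7.1]. Let $X_j$ be independent centered Hermitian matrices with $X_j\preceq I$ and $\sum_j\mathbb EX_j^2\preceq S$, and put $v=\|S\|$. For $t\ge\sqrt v+1/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le\frac{4\operatorname{tr}S}v\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$
Define a seminorm below by using only *interior* indices, meaning those with $\min\{k+1,n-k\}>n/(16K)$:
$$\mathcal N(Z)^2=\|\mathcal A^\perp Z\|_F^2+\frac nm\sum_{j:\,k_j\text{ interior}}|\langle Z,A_{k_j}\rangle|^2 .$$

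*A lower bound on $T$.* By (2),
$$\|\mathcal P_TA_k\|_F^2\le\|U^HA_k\|_F^2+\|A_kV\|_F^2\le2K/n .$$
Let $\mathcal Y_j=n\mathcal P_T\mathcal A_{k_j}\mathcal P_T$ if $k_j$ is interior, and $\mathcal Y_j=0$ otherwise. At most $n/(8K)$ indices are not interior, so
$$\mathcal P_T\mathcal A\mathcal P_T-\tfrac14\mathcal I\preceq\mathbb E\mathcal Y_j\preceq\mathcal I .$$
Each $\mathcal Y_j$ is positive semidefinite with trace at most $2K$. Thus the total variance of the operators $\mathbb E\mathcal Y_j-\mathcal Y_j$ is at most $2Km\,\mathbb E\mathcal Y_1$, which has norm at most $2Km$ and trace at most $4K^2m$.

Append a zero row and column to each summand, and take $S=(2Km\,\mathbb E\mathcal Y_1)\oplus(2Km)$ and $t=m/4$. Except with probability $4(1+2K)e^{-cm/K}$, we obtain $m^{-1}\sum_j\mathcal Y_j\succeq\mathcal P_T\mathcal A\mathcal P_T-\frac12\mathcal I$. Therefore
$$\|Z\|_F\le\sqrt2\,\mathcal N(Z)\qquad(Z\in T).\tag{11}$$

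*An upper bound for all matrices.* Consider the powers of two $t\ge n/(16K)$. By Chernoff's bound, each of the sets $\{k:k+1\le t\}$ and $\{k:n-k\le t\}$ receives at most $2mt/n$ draws, except with probability $e^{-mt/(3n)}$. These probabilities sum to at most $Ce^{-cm/K}$. Assume that all the counts obey their bounds.

Let $Z=uv^H$ with unit vectors $u,v$. The first term of $\mathcal N(Z)^2$ is at most $1$. Since $|\langle Z,A_k\rangle|^2\le1/w_k$, the draws with $w_k=s$ contribute at most $c_s$.

Next suppose that $w_k=k+1\in(t/2,t]$. If $i+j=k$, then $i$ or $j$ belongs to $D_t=\{i:t/4<i+1\le t\}$. By Cauchy–Schwarz,
$$|\langle Z,A_k\rangle|^2\le\frac4t\big(\|u_{D_t}\|_2^2+\|v_{D_t}\|_2^2\big).$$
The interior draws in this range therefore contribute at most $8(\|u_{D_t}\|_2^2+\|v_{D_t}\|_2^2)$. Each index lies in at most two sets $D_t$, so the sum over $t$ is at most $32$. By symmetry, the draws with $w_k=n-k$ also contribute at most $32$.

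Hence $\mathcal N(uv^H)^2\le66c_s$. The SVD and the triangle inequality give $\mathcal N(Z)\le\sqrt{66c_s}\,\|Z\|_*$ for all $Z$.

Finally, $\mathcal N(\mathcal Hh)\le\sqrt{ns/m}\,\|h\|_\Omega$. Apply (11) to $\mathcal P_T\mathcal Hh=\mathcal Hh-\mathcal P_{T^\perp}\mathcal Hh$. Since $\sqrt{132}<12$, this proves (4). ∎

## Appendix C: Proof of Lemma 3

Write $Z=\mathcal Hh$, $Z_\perp=\mathcal P_{T^\perp}Z$ and $\tau=\sqrt{2ns/m}$. The subgradient inequality for the nuclear norm gives
$$0\ge\Phi(x+h)-\Phi(x)\ge\operatorname{Re}\langle E-G,Z\rangle+\|Z_\perp\|_*\ge\operatorname{Re}\langle F_0,Z\rangle+\gamma\|Z_\perp\|_* .$$
Decompose $F_0=W-\mathcal P_{T^\perp}W+(F_0-\mathcal P_TW)$. By (4) and (5),
$$|\langle F_0,Z\rangle|\le\|\zeta\|_2\|h\|_\Omega+\frac\gamma4\|Z_\perp\|_*+\frac\gamma{2L}\big(\tau\|h\|_\Omega+L\|Z_\perp\|_*\big).$$
It follows that $\|Z_\perp\|_*\le(4\|\zeta\|_2/\gamma+2\tau/L)\|h\|_\Omega$. Using (4) again,
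$$\|Z\|_F\le\tau\|h\|_\Omega+2L\|Z_\perp\|_*\le\big(5\tau+8L\|\zeta\|_2/\gamma\big)\|h\|_\Omega .$$
This proves the bound. If $\|h\|_\Omega=0$, it gives $\mathcal Hh=0$, and so $h=0$. ∎

## Appendix D: Proof of Lemma 4

### Step 1: Dyadic blocks

For each power of two $1\le t<s$, form the left block $\{k:t/2<k+1\le t\}$ and the right block $\{k:t/2<n-k\le t\}$. Attach to each the corresponding box of size $t$. The remaining indices form the central block, whose box is the whole matrix.

Denote the blocks by $I_l$, their boxes by $Q_l$ and the box sizes by $t_l$. Let $l(k)$ be the block containing $k$. Call a block and its indices *active* if $t_l>n/(2b^2)$.

For each $k$, define a matrix $M_k$ by spreading total mass $w_k$ evenly over part of the $k$-th skew-diagonal:

- In the central block, use the whole skew-diagonal.
- In a left block of size $t$, use the positions with $i,j\ge\lfloor t/8\rfloor$. There are at least $w_k-t/4>w_k/2$ of them.
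- In a right block, use the reflected construction.

Only the following properties will be used.

**(P1)** If $k\in I_l$, then $ct_l\le w_k\le t_l$ and the $k$-th skew-diagonal lies in $Q_l$. Also $\sum_lt_l^2\le Cs^2$.

**(P2)** The matrix $M_k$ is supported on the $k$-th skew-diagonal, has entries in $[0,C]$, and satisfies $\mathcal H^*M_k=w_ke_k$. Each row and each column meets the supports of matrices from at most $C$ blocks.

**(P3)** There are $B\le C\log b$ active blocks, including the central one. The inactive skew-diagonals are covered by at most $C$ boxes of active blocks, each of size at most $n/b^2$.

Property (P1) is immediate, with $c=1/2$. For (P2), a left block of size $t$ uses only rows and columns $i$ with $t/8<i+1\le t$. So each row or column meets at most three left blocks, three right blocks and the central block. For (P3), note that $s\ge n/K>n/b^2$. If there are inactive blocks, use the two boxes whose size is the power of two in $(n/(2b^2),n/b^2]$.

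The spectral norm is at most the largest absolute row or column sum. Hence (P2) gives
$$\Big\|\sum_ky_kM_k\Big\|\le C\max_l\sum_{k\in I_l}|y_k|.\tag{12}$$
The matrices $M_kM_k^H$ and $M_k^HM_k$ are diagonal, so for $q_k\ge0$ we also have
$$\Big\|\sum_kq_kM_kM_k^H\Big\|+\Big\|\sum_kq_kM_k^HM_k\Big\|\le C\max_l\sum_{k\in I_l}q_k.\tag{13}$$

### Step 2: The two norms

From now on, $l$ and $l'$ range over active blocks. Put $\mathcal E_l(F)=(n/t_l)\|F_{Q_l}\|_F^2$.

Fix $l'$. In each $I_l$, choose an index $k(l)$ maximizing $\mathcal E_{l'}(\mathcal P_TM_k)$. With independent random signs $\epsilon_l$, Lemma 1 and (12) give
$$\sum_l\mathcal E_{l'}(\mathcal P_TM_{k(l)})=\mathbb E\,\mathcal E_{l'}\Big(\mathcal P_T\sum_l\epsilon_lM_{k(l)}\Big)\le C_3K .$$
Therefore the nonnegative $B\times B$ matrix
$$\Pi_{l'l}=\frac1{C_3K}\max_{k\in I_l}\mathcal E_{l'}(\mathcal P_TM_k)$$
has row sums at most one. Let $\mathbf 1$ be the all-ones row vector, and set $\omega^\circ=\sum_{j\ge0}2^{-j}\mathbf 1\Pi^j$. With inequalities read entrywise,
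$$\omega^\circ\ge\mathbf 1,\qquad\sum_l\omega^\circ_l\le2B,\qquad\omega^\circ\Pi\le2\omega^\circ .$$

Let $\mathcal W_1$ consist of the $B$ coordinate row vectors, and let $\mathcal W_2=\{\omega^\circ\}$. Define
$$|F|_\omega^2=\sum_l\omega_l\mathcal E_l(F),\qquad\|F\|_{(\nu)}=\max_{\omega\in\mathcal W_\nu}|F|_\omega .$$
Then (6) holds and $|\mathcal W_\nu|=p_\nu$. Each $|\cdot|_\omega$ is a Hilbert seminorm, and for active $k$,
$$|\mathcal P_TM_k|_\omega^2\le C_3K(\omega\Pi)_{l(k)}.\tag{14}$$

Now fix $F$ with $\|F\|_{(\nu)}\le\alpha$, and put
$$y_k=(\mathcal H^*F)_k/w_k,\qquad g_l=n\sum_{k\in I_l}|y_k|^2 .$$
Cauchy–Schwarz and (P1) give $g_l\le C\mathcal E_l(F)$. Set $\omega^*=\mathbf 1$ if $\nu=1$, and $\omega^*=\omega^\circ$ if $\nu=2$. In both cases, every $\omega\in\mathcal W_\nu$ satisfies
$$\omega\le\omega^*,\qquad\omega\Pi\le2\omega^*,\qquad\max_lg_l+\sum_l\omega_lg_l+\sum_l(\omega\Pi)_lg_l\le C\alpha^2.\tag{15}$$

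### Step 3: Truncation

Let $S$ be the set of active $k$ with $\omega^*_{l(k)}n^2|y_k|^2>b\alpha^2$. By (15), $|S\cap I_l|\le Cn/b$ for every $l$. If $\nu=2$, we even have $|S|\le Cn/b$.

Let $\tilde y_k=y_k$ for active $k\notin S$, and $\tilde y_k=0$ otherwise. Let $F^{\rm out}$ be the restriction of $F$ to the inactive skew-diagonals. Define
$$X_j=n\tilde y_{k_j}M_{k_j},\qquad N^{\rm ran}=\frac1\beta\sum_{j=1}^\beta(X_j-\mathbb EX_j),\qquad N^S=\sum_{k\in S}y_kM_k,$$
$$N=N^{\rm ran}-N^S-F^{\rm out}.$$
Since $\mathbb EX_j=\sum_k\tilde y_kM_k$, property (P2) gives
$$\mathcal H^*(F+N)=\sum_j\zeta_je_{k_j},\qquad\zeta_j=\frac n\beta w_{k_j}\tilde y_{k_j}.$$

We first bound the two deterministic terms. By (P3), $\|F^{\rm out}\|\le\|F^{\rm out}\|_F\le C\alpha/b$. Lemma 1, (6) and $B\le Cb$ then give $\|\mathcal P_TF^{\rm out}\|_{(\nu)}\le C\alpha\sqrt{K/b}$.

By (12) and Cauchy–Schwarz,
$$\|N^S\|\le C\max_l\sqrt{|S\cap I_l|\,g_l/n}\le C\alpha/\sqrt b .$$
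For $\nu=1$, Lemma 1 gives $\|\mathcal P_TN^S\|_{(1)}\le C\alpha\sqrt{K/b}$. For $\nu=2$, (14) and (15) give
$$\|\mathcal P_TN^S\|_{(2)}^2\le|S|\sum_{k\in S}|y_k|^2|\mathcal P_TM_k|^2_{\omega^\circ}\le CK\alpha^2/b .$$
Recall that $b\ge C_1\max\{K,\rho^2\}$. Choosing $C_1$ large, we obtain
$$\|\mathcal P_T(N^S+F^{\rm out})\|_{(\nu)}\le\frac\alpha{32},\qquad\|N^S+F^{\rm out}\|\le\frac\alpha{2\rho}.\tag{16}$$

### Step 4: The tangent part of the random term

We use Bernstein's inequality in Hilbert space [21, Theorem 3.4]. If $Z_j$ are independent and centered, $\|Z_j\|\le R$ and $\sum_j\mathbb E\|Z_j\|^2\le v$, then
$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$
For $\omega\in\mathcal W_\nu$, the truncation, (14) and (15) give
$$|\mathcal P_TX_j|_\omega^2\le CKb\alpha^2,\qquad\mathbb E|\mathcal P_TX_j|_\omega^2\le CK\sum_l(\omega\Pi)_lg_l\le CK\alpha^2 .$$
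Take $t=\beta\alpha/32$ and use $K\le b$. Except with probability $2p_\nu e^{-c\beta/b}$,
$$\|\mathcal P_TN^{\rm ran}\|_{(\nu)}\le\alpha/32.\tag{17}$$

### Step 5: The spectral norm of the random term

Define the empirical energies
$$\hat g_l=\frac{n^2}\beta\sum_{j:\,k_j\in I_l}|\tilde y_{k_j}|^2 .$$
For $\omega\in\mathcal W_\nu$, the quantity $\sum_l\omega_l\hat g_l$ is an average of $\beta$ independent variables in $[0,b\alpha^2]$, each with mean at most $C\alpha^2$. By Chernoff's bound, all these averages are at most $2C\alpha^2$, except with probability $p_\nu e^{-c\beta/b}$. On this event,
$$\max_l\hat g_l\le C\alpha^2.\tag{18}$$
By (P1), it follows that $\|\zeta\|_2^2\le\beta^{-1}\sum_lt_l^2\hat g_l\le Cs^2\alpha^2/\beta$.

Let $Y_j=\begin{pmatrix}0&X_j\\X_j^H&0\end{pmatrix}$ and $\Xi=\sum_j(Y_j^2+\mathbb EY_j^2)$. By (13) and (15), the event (18) implies $\|\Xi\|\le v:=C\beta\alpha^2$.

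For real $u$, we have $e^{u-u^2/2}\le1+u+u^2/2$. Indeed, $\log(1+u+u^2/2)-u+u^2/2$ vanishes at zero, and its derivative has the sign of $u$. Together with $\log A\preceq A-I$, this gives, for $\vartheta>0$,
$$\log\mathbb Ee^{\vartheta Y_j-\vartheta^2Y_j^2/2}\preceq\vartheta\,\mathbb EY_j+\tfrac12\vartheta^2\,\mathbb EY_j^2 .$$
For a fixed Hermitian $D$ and a random Hermitian $Z$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{D+Z}\le\operatorname{tr}\exp(D+\log\mathbb Ee^Z)$ [20, Corollary 3.4.2]. Applying this to the summands one at a time yields
$$\mathbb E\operatorname{tr}\exp\Big(\vartheta\sum_j(Y_j-\mathbb EY_j)-\tfrac12\vartheta^2\Xi\Big)\le n_1+n_2\le2n .$$
If $\|\Xi\|\le v$ and $\beta\|N^{\rm ran}\|\ge t$, the trace is at least $e^{\vartheta t-\vartheta^2v/2}$. Choose $t=\beta\alpha/(2\rho)$ and $\vartheta=t/v$. Markov's inequality gives
$$\mathbb P\Big(\text{(18) holds and }\|N^{\rm ran}\|>\frac\alpha{2\rho}\Big)\le2ne^{-c\beta/\rho^2}.\tag{19}$$

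By (16)–(19), the conclusions (8) hold except with probability
$$3p_\nu e^{-c\beta/b}+2ne^{-c\beta/\rho^2}.$$
Since $\rho^2\le b$, condition (7) makes this at most $e^{-c_0\beta/b}$, with $c_0=c/2$ and $C_2$ large.

Finally, on the event (18), inequality (12) and Cauchy–Schwarz give
$$\|N^{\rm ran}\|\le C\max_l\sqrt{\hat g_l}+C\max_l\sqrt{g_l}\le C\alpha .$$
If $\rho\le c_1$ with $c_1$ small, this is at most $\alpha/(2\rho)$. Then (19) is not needed, and neither is the second term of (7). ∎

## Appendix E: Proof of Theorem 2

### Step 1: A criterion for failure

Put $q=s/r$ and $\chi_l(k)=e^{2\pi\mathrm ilk/s}$. An $s$-periodic signal has an expansion $z=\sum_{l=0}^{s-1}\hat z_l\chi_l$, and
$$\mathcal Hz=s\,\Psi\operatorname{diag}(\hat z)\Psi^T,$$
where $\Psi=(\chi_l(k)/\sqrt s)_{k,l}$ is unitary. Thus $\|\mathcal Hz\|_*=s\|\hat z\|_1$.

The chirp $x$ is unimodular and $r$-periodic. A geometric sum shows that $\sum_{k<r}x_{k+j}\bar x_k=0$ unless $r$ divides $j$. Hence $\hat x$ is supported on the set $S$ of the $r$ multiples of $q$, where it has modulus $r^{-1/2}$. It follows that $\mathcal Hx$ has rank $r$, that $\mu=1$, and that $E=(\sqrt r/s)\mathcal Hx$.

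The directional derivative of $\Phi/s$ at $x$ along an $s$-periodic $h$ is
$$\sqrt r\operatorname{Re}\big[(1-\kappa)\langle\hat x,\hat h\rangle\big]+\|\hat h_{S^c}\|_1 .$$
We may multiply $h$ by any phase. So $x$ is not a minimizer if some $s$-periodic $h$ vanishes on $\Omega$ and satisfies
$$\varepsilon\sqrt r\,|\langle\hat x,\hat h\rangle|>\|\hat h_{S^c}\|_1.\tag{20}$$

### Step 2: The first bound

If $\Omega$ misses a residue class modulo $r$, let $h$ be the indicator of that class. Then $\hat h_{S^c}=0$ and $|\langle\hat x,\hat h\rangle|=1/r$, so (20) holds.

Each class has probability at most $2q/(2s-1)\le4/(3r)$. Since $1-u\ge e^{-2u}$ on $[0,2/3]$, it is missed with probability at least $e^{-3m/r}$. Occupancy numbers are negatively associated [22], so the probability of hitting all classes is at most the product of the individual probabilities. Therefore
$$1-\delta\le\exp(-re^{-3m/r}).$$
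This gives $re^{-3m/r}\le2\delta$. As $r/\delta\ge4$, we conclude that $m\ge\frac r6\log(r/\delta)$.

### Step 3: The second bound

Let $\xi=\varepsilon\sqrt r\ge8$. By Step 2 and $\varepsilon\le2$, it suffices to prove $m\ge c\xi^2\log n$. Step 2 already gives this if $r>n^{1/4}$ or if $n$ is bounded by a constant. So assume that $r\le n^{1/4}$ and $n$ is large, and suppose for contradiction that
$$1\le m\le\xi^2\log n/128 .$$

We construct $h$ from the residues of the $k_j$ modulo $s$. Replacing these by independent uniform residues changes probabilities by at most $m/(2s)$, and we do so. Put
$$p=\Big\lfloor\frac{q-1}2\Big\rfloor\ge\frac{n^{3/4}}8,\qquad\rho=\frac8\xi\le1,\qquad\Lambda=e^{\rho^2m/2}\le n^{1/4}.$$

For $1\le l\le p$, let $u_l(k)=\bar x_k\chi_l(k)$. The Fourier coefficients of an $r$-periodic function vanish outside the multiples of $q$. Since $0<l<q$ and $0<l+l'<q$, a uniform residue $k$ gives
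$$\mathbb Eu_l=\mathbb Eu_lu_{l'}=0,\qquad\mathbb Eu_l\bar u_{l'}=\mathbb Eu_l^2\bar u_{l'}^2=\mathbb 1\{l=l'\}.\tag{21}$$
Define the Riesz products $R_l$ and the signal $v$ by
$$R_l=\prod_{j=1}^m\big(1+\rho\operatorname{Re}u_l(k_j)\big)\ge0,\qquad v=\frac2{\rho p}\sum_{l=1}^pR_l\chi_l .$$
By (21), the $R_l$ have mean one, are pairwise uncorrelated, and satisfy $\mathbb ER_l^2=(1+\rho^2/2)^m\le\Lambda$. Chebyshev's inequality gives
$$\|\hat v\|_1\le4/\rho=\xi/2\tag{22}$$
except with probability $\Lambda/p$.

Next we show that $v$ nearly interpolates $x$ on $\Omega$. Fix $j$, let $R_l'$ be $R_l$ without its $j$-th factor, and evaluate each $u_l$ at $k_j$. Since $(1+\rho\operatorname{Re}u)u=u+\frac\rho2u^2+\frac\rho2$ for $|u|=1$,
$$\bar x_{k_j}v_{k_j}-1=\frac2{\rho p}\Big[\sum_l\Big(u_l+\frac\rho2u_l^2\Big)+\sum_l(R_l'-1)(1+\rho\operatorname{Re}u_l)u_l\Big].$$
The first sum has second moment at most $4p$, by (21). Conditionally on $k_j$, the second sum has mean zero and second moment at most $4p(\Lambda-1)$. Hence
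$$\mathbb E|v_{k_j}-x_{k_j}|^2\le\frac{16\Lambda}{\rho^2p}=\frac{\xi^2\Lambda}{4p}.$$
Put $\sigma^2=\sum_j|v_{k_j}-x_{k_j}|^2$. By Markov's inequality, $\sigma<\xi/6$ except with probability $9m\Lambda/p$.

Let $e$ be the $s$-periodic signal that equals $v-x$ on the sampled residues and vanishes elsewhere. Then $h=x-v+e$ vanishes on $\Omega$. Parseval's identity gives $\|\hat e\|_1\le\sqrt s\,\|\hat e\|_2\le\sigma$, and $\hat v$ vanishes on $S$. Thus, if (22) holds and $\sigma<\xi/6$,
$$\varepsilon\sqrt r\,|\langle\hat x,\hat h\rangle|\ge\xi-2\sigma>\frac\xi2+\sigma\ge\|\hat h_{S^c}\|_1 ,$$
which is (20).

Since $m\le n^{1/4}\log n/32$, the probability that $x$ is a minimizer is at most
$$\frac\Lambda p+\frac{9m\Lambda}p+\frac m{2s}\le\frac{11m\Lambda}p\le3n^{-1/4}\log n<\frac12 .$$
This contradicts $\delta\le1/2$. ∎

## Appendix F: Proof of Theorem 3

Constants may now depend on $d$. A skew-diagonal is a set $\{(i,j):i+j=k\}$ of pairs of multi-indices. It meets each row and column at most once, and its cardinality $w_k\le s$ is the product of the one-dimensional cardinalities. A box of size $t$ still uses at most a fraction $t/s$ of the rows and of the columns. Hence Lemmas 1 and 3 hold with the same proofs.

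For Lemma 2, call $k$ interior if $\min\{k_a+1,N_a-k_a\}>N_a/(16dK)$ for every coordinate $a$. At most $n/(8K)$ indices are not interior, so the proof of (11) is unchanged. Since $s_a\ge N_a/K$, an interior index has $w_k\ge n/(16dK)^d$. Thus $\mathcal N(uv^H)^2\le1+(16dK)^d$ for unit vectors $u,v$, and (4) holds with $L=2(16dK)^{d/2}$.

For Lemma 4, carry out Step 1 of Appendix D in each coordinate, with $N_a$ in place of $n$. Take products of the blocks and boxes, and Kronecker products of the matrices $M_k$. A product block is active when all its factors are active. Properties (P1) and (P2) hold with their constants raised to the power $d$.

If an index is inactive in coordinate $a$, its skew-diagonal lies in the product of one of the two covering boxes in that coordinate with the whole matrix in every other coordinate. These at most $2d$ boxes belong to active blocks and have size at most $n/b^2$. So (P3) holds with $B\le(C\log b)^d$.

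Appendices A and D use the size of $B$ only through $B\le Cb$ and $\log^2(2B)\le C\log b$, and both remain true. The new value of $L$ still gives $J\le C\log b$. The proof of Theorem 1(a) therefore applies.

Finally, suppose that $\Delta\le c_d:=\min\{1,c_1/8\}$. Then $\rho_i\le c_1$ at every stage, so the terms $\rho_i^2\log(2n)$ can be deleted from the batch sizes. Since $b\le CK$, the construction needs only $m\ge C_dK\log(K/\delta)$. ∎
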